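\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Stretch Numbers and the Sample Complexity of Private Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study differentially private multi-task learning, where each example is labeled by $k$ unknown concepts from a class $\C$ and all $k$ concepts must be learned accurately. We ask two questions: 1) how many examples does a given class need for a given $k$? 2) for which classes does this number stop growing with $k$? We introduce the stretch number $\Gamma_k(\C)$, which measures how far one can move through $\C$ in a limited number of small steps. For every finite class and every $k$, we prove that the sample complexity under $(\varepsilon,\delta)$-privacy, at constant accuracy and small $\delta$, is $\Gamma_k(\C)/\varepsilon$ up to factors polylogarithmic in the sizes of the class and the domain and in $1/(\varepsilon\delta)$. The lower bound holds for improper learners and loses no logarithm. We also prove that every class of finite Littlestone dimension has a sample complexity that is independent of $k$ and polylogarithmic in $1/\delta$, whereas every other class needs $\Omega(1/\delta)$ examples when $k$ is large. Finally, we construct classes whose sample complexity is polynomially larger than their threshold dimension. These results answer, class by class, the direct-sum question of Bun, Nissim and Stemmer for realizable learning with approximate privacy.
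\end{abstract}

\section{Introduction}

One data set often serves many learning tasks. The records of the same patients, for instance, may be used to predict many different conditions. When the labels are noiseless and privacy is not required, the extra tasks are free, since one uniform convergence event covers all of them. Under differential privacy \cite{dmns}, each published predictor may reveal something more about the same individuals, and the sample size may have to grow with the number $k$ of tasks.

Much is known about a single task. Kasiviswanathan et al.\ \cite{klnrs} learned any finite class $\C$ from $O(\log|\C|)$ examples. Alon et al.\ \cite{almm} and Bun, Livni and Moran \cite{blm} showed that a class is privately learnable exactly when its Littlestone dimension is finite, and Moran and Yan \cite{my} obtained a bound nearly linear in that dimension.

Bun, Nissim and Stemmer \cite{bns} raised the direct-sum question: what is the cost of learning $k$ concepts at once? Under approximate privacy, they gave general upper bounds that grow as $\sqrt{k}$ and showed that this growth is necessary in the agnostic model for every nontrivial class. In the realizable model they found that the answer depends on the class. Point functions, and parities under the uniform distribution, can be learned with a sample size independent of $k$. Thresholds on a large enough domain need $\widetilde\Omega(k^{1/3})$ examples, by a reduction to the fingerprinting codes of Boneh and Shaw \cite{bs}. Their work leaves open which property of a class determines its cost, and which classes behave like point functions.

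\subsection{Overview of Main Results}

We consider the realizable model with approximate privacy and address the following questions:
\begin{itemize}
\item Given $\C$ and $k$, how many examples are needed to learn $k$ concepts from $\C$ privately?
\item For which classes does one sample size suffice for every $k$?
\end{itemize}

Both answers come from walks through the class. A walk is a sequence of concepts, and its stretch is the largest ratio, over all distributions, of the distance between its ends to the size of its largest step. The stretch number $\Gamma_k(\C)$ is the supremum of $\min\{\text{stretch},\,k/\text{length}^2\}$ over all walks. Let $\X$ be the domain, $\alpha$ the accuracy and $(\varepsilon,\delta)$ the privacy parameters. We show that:
\begin{itemize}
\item every learner needs $\Omega(\Gamma_k(\C)/\varepsilon)$ examples when $\delta\le\varepsilon/(4\Gamma_k(\C))$. The bound gains a factor $1/\alpha$ if all concepts agree on some point (Theorem \ref{thm:lower}).
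\item $\widetilde O\big(\Gamma_k(\C)\,(\log^2|\C|+\sqrt{\log|\X|}\,\log|\C|)/(\alpha\varepsilon)\big)$ examples suffice for every finite class, and $k$ enters this bound only through $\Gamma_k(\C)$ (Theorem \ref{thm:upper}).
\item a sample size independent of $k$ and polylogarithmic in $1/\delta$ suffices if and only if the Littlestone dimension is finite (Theorem \ref{thm:dichotomy}).
\item the threshold dimension does not give the right answer. Neither does the rule that the cost grows as $k^{1/3}$ until it reaches its limit (Theorem \ref{thm:zigzag}).
\end{itemize}

Our learners use the exponential mechanism \cite{mt}, propose-test-release \cite{dl}, and a one-time release of the distances between concepts, as in \cite{bns15,bns}. The analysis of their deletion step follows that of private set cover by Gupta et al.\ \cite{glmrt}. The lower bound extends the chain argument of \cite{bs,bns} to walks whose steps overlap and undo one another.

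\subsection{Organization of the Paper}

Section \ref{sec:setup} states the problem and the earlier results that we use. Section \ref{sec:stretch} defines the stretch numbers, and Section \ref{sec:learners} describes two learners. The sample complexity bounds appear in Section \ref{sec:main}. Section \ref{sec:threshold} compares the stretch numbers with the threshold dimension, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:privacy} and \ref{app:sequential} contain auxiliary inequalities, and Appendix \ref{app:proofs} proves the main results.

\section{Problem Setup}\label{sec:setup}

\subsection{Private Multi-task Learning}

Let $\C\subset\{0,1\}^{\X}$ contain at least two concepts. To avoid questions of measurability, $\X$ and $\C$ are finite or countable. We identify concepts with sets, so $c\sd c'$ is the set on which $c$ and $c'$ disagree. A point is {\it neutral} if all concepts of $\C$ agree on it.

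A data set $S$ consists of $n$ rows $(x_i,y_{i1},\dots,y_{ik})\in\X\times\{0,1\}^k$. Two data sets are {\it neighbors} if they differ in one row. Two distributions $P,Q$ are {\it $(\varepsilon,\delta)$-close} if $P(F)\le e^\varepsilon Q(F)+\delta$ and $Q(F)\le e^\varepsilon P(F)+\delta$ for every event $F$. An algorithm is {\it $(\varepsilon,\delta)$-private} if its output distributions on any two neighbors are $(\varepsilon,\delta)$-close. This is required whether or not the labels are consistent with $\C$. Throughout, $0<\varepsilon\le1$.

\begin{definition}[\cite{bns}]
An algorithm is an $(\alpha,\beta)$-accurate $k$-learner for $\C$ with sample size $n$ if the following holds for every distribution $\mathcal D$ on $\X$ and all $c_1^*,\dots,c_k^*\in\C$. Given the rows $(x_i,c_1^*(x_i),\dots,c_k^*(x_i))$ with $x_1,\dots,x_n$ drawn i.i.d.\ from $\mathcal D$, it returns $h_1,\dots,h_k$ such that
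$$\Pr\Big\{\max_{1\le j\le k}\mathcal D(h_j\sd c_j^*)>\alpha\Big\}\le\beta .$$
It is proper if always $h_1,\dots,h_k\in\C$.
\end{definition}

We write $n_k(\C)$ for the least sample size of an $(\varepsilon,\delta)$-private $(\alpha,\beta)$-accurate $k$-learner, proper or not.

\subsection{Dimensions and Known Results}

The {\it Littlestone dimension} of $\C$ is the largest depth of a complete binary tree, with points at its internal nodes, each of whose branches is consistent with some concept. The {\it dual Littlestone dimension} exchanges the roles of points and concepts. The {\it threshold dimension} $\mathrm{Tdim}(\C)$ is the largest $t$ for which there are points $x_1,\dots,x_t$ and concepts $c_0,\dots,c_t$ with $c_a(x_b)=1$ exactly when $b\le a$.

\begin{fact}[Shelah, Hodges; see \cite{almm}]\label{fact:dims}
If one of these three dimensions is finite, then so are the other two.
\end{fact}

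We say that a family of numbers $\rho(f)$ {\it $E$-approximates} a family of counts $d(f)$ if
$$d(f)/2-E\le\rho(f)\le2d(f)+E\qquad\text{for every } f.$$

\begin{fact}[{\cite[Theorem 3.1]{prem}}]\label{fact:prem}
Let $\mathcal F$ be a family of subsets of a finite set $\mathcal U$. There is an $(\varepsilon,\delta)$-private algorithm whose output on $u_1,\dots,u_n\in\mathcal U$ $E$-approximates the counts $|\{i:u_i\in f\}|$, $f\in\mathcal F$, with probability at least $1-\delta$, where
$$E=\widetilde O\Big(\varepsilon^{-1}\big(\log n\,\log(1/\delta)\big)^{3/2}\sqrt{\log|\mathcal U|}\,\log(|\mathcal F|/\delta)\Big).$$
\end{fact}

\begin{fact}[\cite{ggkm}, building on \cite{bousquet}]\label{fact:ggkm}
Let $\mathcal F$ have finite Littlestone dimension, and fix $\varepsilon$ and $\gamma\in(0,1)$. There is an $(\varepsilon,\delta)$-private algorithm on $n_0\le\mathrm{polylog}(1/\delta)$ points that, with probability at least $1-\gamma$, estimates the fraction of these points in every $f\in\mathcal F$ to within $\gamma$. The constants depend on $\mathcal F$, $\varepsilon$ and $\gamma$.
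\end{fact}

\section{Measures of Connectivity}\label{sec:stretch}

\subsection{Stretch Numbers}

\begin{definition}
A walk of length $L\ge1$ is a sequence $w=(c_0,\dots,c_L)$ in $\C$. Its steps are the sets $c_{t-1}\sd c_t$. Its stretch $\str(w)$ is the least $s\ge0$ such that
\begin{equation}\label{eq:stretch}
\mu(c_0\sd c_L)\le s\cdot\max_{1\le t\le L}\mu(c_{t-1}\sd c_t)
\end{equation}
for every finitely supported measure $\mu$ on $\X$. The stretch numbers of $\C$ are
$$\Gamma_k(\C):=\sup_w\,\min\Big\{\str(w),\frac{k}{L(w)^2}\Big\},\qquad\Gamma_\infty(\C):=\sup_w\,\str(w),$$
where $L(w)$ is the length of $w$.
\end{definition}

The two terms of the minimum can be read as follows. Suppose that the targets of the $k$ tasks are spread along a walk. An accurate learner must answer differently at the two ends, so its answers must change across some steps. They can change across a step only if an example lies in it. A large stretch means that examples in any given step are rare, so such a change points to an individual. The learner can try to hide the change by spreading it over all $L$ steps, and the term $k/L^2$ measures whether there are enough tasks to detect it anyway.

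\begin{lemma}\label{lem:basic}
The numbers $\Gamma_k(\C)$ increase to $\Gamma_\infty(\C)$, and:
\begin{enumerate}
\item[(a)] $1\le\Gamma_k(\C)\le k^{1/3}$ and $\Gamma_k(\C)\ge\min\{\mathrm{Tdim}(\C),\lfloor k^{1/3}\rfloor\}$;
\item[(b)] $\Gamma_k(\C)=\Gamma_\infty(\C)$ whenever $k\ge|\C|^3$;
\item[(c)] $\Gamma_\infty(\C)\le2^{d^*+2}$, where $d^*$ is the dual Littlestone dimension.
\end{enumerate}
\end{lemma}

\begin{remark}
The infimum, over walks from $c$ to $c'$, of the largest $\mu$-mass of a step is the classical subdominant ultrametric of $L_1(\mu)$. Hence $\Gamma_\infty(\C)$ is the least distortion with which all the spaces $(\C,L_1(\mu))$ embed into ultrametric spaces.
\end{remark}

\subsection{Examples}

The steps of a walk cover $c_0\sd c_L$. If some $s$ of them already cover it, then $\str(w)\le s$. In particular $\Gamma_\infty(\C)\le|\X|$.
\begin{itemize}
\item For point functions, $c_0\sd c_L$ has at most two elements, so $\Gamma_\infty\le2$.
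\item For parities on $\{0,1\}^d$, the parity $c_0+c_L$ lies in the span of the steps and is a sum of at most $d$ of them. The unit vectors show that $\mathrm{Tdim}\ge d$. Thus $\Gamma_\infty=d$.
\item For thresholds on $N$ points, $\Gamma_k=\Theta(\min\{N,k^{1/3}\})$.
\end{itemize}

\section{Two Private Learners}\label{sec:learners}

In this section $\delta\le1/e$ and $\Lambda:=\ln(1/\delta)$. Let
$$\nu(S):=\max_{j}\min_{c\in\C}|\{i:c(x_i)\ne y_{ij}\}|.$$
Both learners begin with the same {\it initial test}. They add Laplace noise of scale $1/\varepsilon$ to $\nu(S)$, and return a fixed tuple of concepts if the result exceeds $\Lambda/\varepsilon$. Otherwise they continue as follows.

\subsection{The Component Learner}

Let $d(c,c'):=|\{i:x_i\in c\sd c'\}|$. Suppose that an $(\varepsilon,\delta)$-private algorithm $E$-approximates these counts with probability at least $1-\delta$.
\begin{enumerate}
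\item Run this algorithm to obtain $\rho(c,c')$ for all unordered pairs.
\item Form the graph on $\C$ that joins $c$ and $c'$ when $\rho(c,c')\le\Delta_0:=14\Lambda/\varepsilon+E$. Represent each connected component by its first member in a fixed enumeration of $\C$.
\item For each task $j$, find the first concept with the fewest errors on $S$, and return the representative of its component.
\end{enumerate}

\subsection{The Audit Learner}

Let $\X$ and $\C$ be finite. For moderate $k$ the components can be too wide, so the second learner returns a random concept within a bounded graph distance of the data. A row then affects the answer for a task only if plausible concepts for that task misclassify it. Some rows may do so for many tasks, and we remove them by auditing a few tasks at random.

Write $\Gamma=\Gamma_k(\C)$ and set
$$\ell:=2\ln\frac{k|\C|}{\varepsilon\delta},\quad\eta:=\frac{\varepsilon}{\ell\Lambda},\quad M:=\frac{\ell}{\eta},\quad p:=\frac{\Gamma}{k},\quad r:=\max\Big\{1,\big\lceil\sqrt{k/\Gamma}\,\big\rceil-1\Big\},\quad\lambda:=\frac{\ell}{r}.$$
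\begin{enumerate}
\item {\it Audits.} Start with $A_1=\{1,\dots,n\}$. For $j=1,\dots,k$, define a distribution on $\C$ by
$$\pi_j(c)\propto\exp\big(-\eta\,|\{i\in A_j:c(x_i)\ne y_{ij}\}|\big).$$
With probability $p$, audit task $j$: draw $f_j\sim\pi_j$ and put $A_{j+1}=\{i\in A_j:f_j(x_i)=y_{ij}\}$. Otherwise put $f_j=\bot$ and $A_{j+1}=A_j$.

\item {\it Distances.} Let $\tau_i:=\max\{j\le k:i\in A_j\}$. The numbers
$$d_j(c,c'):=|\{i:x_i\in c\sd c',\ \tau_i\ge j\}|$$
are counting queries on the records $(x_i,\tau_i)\in\X\times\{0,\dots,k\}$. Apply Fact \ref{fact:prem} once to all of them. Let $\rho_j(c,c')$ be the estimates and $E$ the error parameter.

\item {\it Answers.} Let $G_j$ be the graph on $\C$ that joins $c$ and $c'$ when $\rho_j(c,c')\le\Delta:=10M+E$. Let $D_j$ be the minimum of $6r$ and the graph distance in $G_j$, which is a metric. Independently for each $j$, return $h_j\in\C$ with probability proportional to $e^{-\lambda\phi_j(h_j)}$, where
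$$\phi_j(h):=\sum_{c\in\C}\pi_j(c)D_j(c,h).$$
\end{enumerate}

\section{Sample Complexity of Private Multi-task Learning}\label{sec:main}

\subsection{A Special Case: Arbitrarily Many Tasks}

We first ask for a guarantee that does not involve $k$ at all.

\begin{theorem}\label{thm:component}
For every $k$, the component learner is $(2\varepsilon,2\delta)$-private. On a realizable data set, with probability at least $1-2\delta$, each of its $k$ hypotheses misclassifies at most $4\Gamma_\infty(\C)(14\Lambda/\varepsilon+E)$ rows.
\end{theorem}

Any class of finite VC dimension can be learned with $O(1/\delta)$ examples for all $k$, by running a non-private learner on a random $\delta$-fraction of the rows. This exposes some individuals completely. The next theorem says exactly when one can do better.

\begin{theorem}\label{thm:dichotomy}
Fix $\C$, $\varepsilon$ and $\alpha,\beta\le1/10$, and let $\delta\to0$.
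\begin{enumerate}
\item[(a)] If $\C$ has finite Littlestone dimension, then $\Gamma_\infty(\C)<\infty$ and $\sup_kn_k(\C)\le\mathrm{polylog}(1/\delta)$. Proper learners attain this bound.
\item[(b)] Otherwise $\Gamma_\infty(\C)=\infty$ and $\sup_kn_k(\C)=\Omega(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \cite{almm,blm}, the classes in (a) are those for which a single concept can be learned privately. Thus the independence of $k$ found in \cite{bns} for point functions holds for every fixed privately learnable class. The cost can grow without bound only if the class grows with $k$.
\end{remark}

\subsection{Main Results}

We now turn to a given number of tasks.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ such that, for every class $\C$, every $k$, all $\alpha,\beta\le1/10$ and all $\delta\le\varepsilon/4$,
$$n_k(\C)\ge\frac{c_*}{\varepsilon}\min\Big\{\Gamma_k(\C),\frac{\varepsilon}{\delta}\Big\}.$$
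If $\C$ has a neutral point, the right-hand side can be multiplied by $1/\alpha$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\X$ and $\C$ be finite. For every $k$ and all $\alpha,\beta,\delta\in(0,1)$, there is a proper $(\varepsilon,\delta)$-private $(\alpha,\beta)$-accurate $k$-learner with sample size
$$\widetilde O\left(\frac{\Gamma_k(\C)}{\alpha\varepsilon}\Big(\log^2|\C|+\sqrt{\log|\X|}\,\log|\C|\Big)\right).$$
Here $\widetilde O$ hides fixed powers of $\log(2/(\beta\delta))$ and of the logarithm of the displayed expression.
\end{theorem}

Two consequences are worth stating:
\begin{itemize}
\item For $\alpha=\beta=1/10$ and $\delta\le\varepsilon/(4\Gamma_k(\C))$, the quantity $\varepsilon\,n_k(\C)$ equals $\Gamma_k(\C)$ up to a factor polynomial in $\log|\X|$, $\log|\C|$ and $\log(1/(\varepsilon\delta))$. This holds for every finite class, uniformly in $k$. With a neutral point, the dependence on $\alpha$ is also tight up to logarithms.
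\item Since $\Gamma_k(\C)\le k^{1/3}$, the factor $\sqrt k$ in the general bounds of \cite{bns} is never needed for realizable data, apart from these polylogarithmic factors.
\end{itemize}

\begin{remark}
Some factor depending on the class is unavoidable, because $\Gamma_1(\C)=1$ while one task can already require $\Omega(\log|\C|)$ examples. We do not determine the best such factor. The theorems therefore say nothing new about a single task, and the upper bounds of \cite{bns} can be smaller than ours when $\log|\X|$ or $\log|\C|$ is large compared with a small power of $k$.
\end{remark}

\section{Comparison with the Threshold Dimension}\label{sec:threshold}

Two simpler formulas fit all the examples of Section \ref{sec:stretch} up to constants. They are $\min\{k^{1/3},\mathrm{Tdim}(\C)\}$ and $\min\{k^{1/3},\Gamma_\infty(\C)\}$. In general, both are wrong by polynomial factors.

Let $\X_0$ be a single point and $\C_0=\{\varnothing,\X_0\}$. For $q\ge1$, let $\X_q$ consist of five disjoint copies of $\X_{q-1}$, called blocks. Let $\C_q$ consist of the concepts that match one of the seven patterns
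\begin{equation}\label{eq:patterns}
{*}0000,\quad1{*}000,\quad11{*}00,\quad{*}1100,\quad011{*}0,\quad0111{*},\quad{*}1111.
\end{equation}
A digit means that the concept has that constant value on the block, and $*$ stands for any member of $\C_{q-1}$.

\begin{theorem}\label{thm:zigzag}
For $q\ge1$, we have $|\X_q|=5^q$, $|\C_q|\le7^q+1$, and
$$\mathrm{Tdim}(\C_q)\le4^q,\qquad\Gamma_\infty(\C_q)=5^q,\qquad\Gamma_{125^q}(\C_q)\le40\,q\cdot4.8^q.$$
\end{theorem}

Take $\alpha=\beta=1/10$, $\varepsilon=1$ and $\delta=5^{-q}/4$, so that the logarithmic factors in Theorem \ref{thm:upper} are polynomial in $q$. For large $k$, the class $\C_q$ needs $\Omega(5^q)=\Omega(\mathrm{Tdim}(\C_q)^{1.16})$ examples. At $k=125^q$ the second formula predicts $5^q$, but $4.8^q\,\mathrm{poly}(q)$ examples suffice.

\section{Conclusion}\label{sec:conclusion}

We have related the cost of private multi-task learning to walks through the concept class:
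\begin{itemize}
\item The trade-off between the stretch and the length of walks determines the sample complexity of every finite class for every $k$, up to polylogarithmic factors.
\item As $k$ grows, the cost levels off at the worst-case ultrametric distortion of the class, up to the same factors. This distortion is finite exactly for classes of finite Littlestone dimension.
\end{itemize}
It remains open whether $\log|\C|$ and $\log|\X|$ in Theorem \ref{thm:upper} can be replaced by the Littlestone dimension and its dual. We also do not know whether $\Gamma_\infty$ is bounded by a polynomial in the threshold dimension.

\appendix

\section{Privacy Inequalities}\label{app:privacy}

The first two lemmas are standard forms of composition and propose-test-release \cite{dl}.

\begin{lemma}\label{lem:compose}
Let $P,Q$ be two laws of a pair $(U,V)$ whose $U$-marginals are $(\varepsilon_1,\delta_1)$-close. Suppose that the conditional laws of $V$ given $U=u$ are $(\varepsilon_2,\delta_2)$-close for all $u$ outside a set of probability at most $\delta_3$ under both $P$ and $Q$. Then $P$ and $Q$ are $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2+\delta_3)$-close.
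\end{lemma}

{\it Proof.} For an event $F$, let $\chi(u)=\min\{1,e^{\varepsilon_2}Q(F\mid u)\}$. Then $P(F)\le\Ex_P\chi+\delta_2+\delta_3$. Since $0\le\chi\le1$, we have $\Ex_P\chi\le e^{\varepsilon_1}\Ex_Q\chi+\delta_1\le e^{\varepsilon_1+\varepsilon_2}Q(F)+\delta_1$. The other direction is symmetric. \done

\begin{lemma}\label{lem:test}
Suppose that a procedure has $(\varepsilon_1,\delta_1)$-close outputs on all neighbors $S,S'$ with $\nu(S),\nu(S')\le3\Lambda/\varepsilon$. Preceded by the initial test, it is $(\varepsilon+\varepsilon_1,\max\{\delta,\delta_1\})$-private. A realizable data set passes the test with probability at least $1-\delta$.
\end{lemma}

{\it Proof.} The function $\nu$ changes by at most one between neighbors, so the test is $(\varepsilon,0)$-private. If both values are at most $3\Lambda/\varepsilon$, apply Lemma \ref{lem:compose}. Otherwise both exceed $2\Lambda/\varepsilon$, and each data set passes with probability at most $\delta$. The last claim is the Laplace tail bound with $\nu=0$. \done

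\begin{lemma}[\cite{cdp}]\label{lem:product}
If $P_j$ and $Q_j$ are $(\varepsilon_j,0)$-close and $V=\sum_j\varepsilon_j^2$, then $\prod_jP_j$ and $\prod_jQ_j$ are $\big(V/2+\sqrt{2V\ln(1/\delta)},\,\delta\big)$-close.
\end{lemma}

The next lemma is a version of the resampling bounds in \cite{bnsv,kv}.

\begin{lemma}\label{lem:resample}
Let $P=(1-t)R+tP_1$ and $Q=(1-t)R+tQ_1$ be distributions of a row. The outputs of an $(\varepsilon,\delta)$-private algorithm on $P^n$ and on $Q^n$ are $(2\varepsilon nt,\,e^{2\varepsilon nt}nt\delta)$-close.
\end{lemma}

{\it Proof.} Change the law of one row at a time. Let $a,b,b'$ be the probabilities of an output event when this row has law $R,P_1,Q_1$, respectively. Privacy gives $b\le e^\varepsilon\min\{a,b'\}+\delta\le b'+2\varepsilon\min\{a,b'\}+\delta$. Hence
$$(1-t)a+tb\le(1+2\varepsilon t)\big((1-t)a+tb'\big)+t\delta .$$
Apply this $n$ times. \done

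\section{Inequalities for Sequential Processes}\label{app:sequential}

The following is the survival argument used in \cite{glmrt}.

\begin{lemma}\label{lem:alarm}
Consider a process with $k$ rounds. Suppose that $q_j\in[0,1]$ is determined before round $j$ and that, if no alarm has occurred yet, one occurs in round $j$ with conditional probability at least $q_j/2$. Let $\tau$ be the round of the first alarm, or $k$ if there is none. If $\Lambda=\ln(1/\delta)\ge1$, then $\Pr\{\sum_{j\le\tau}q_j>3\Lambda\}\le\delta$.
\end{lemma}

{\it Proof.} Since $(1-x)e^x\le1$, the sequence $\mathbf 1\{\tau\ge j\}\exp(\sum_{i<j}q_i/2)$, $1\le j\le k$, is a nonnegative supermartingale starting at one. With probability at least $1-\delta$ it never exceeds $1/\delta$. In that case $\sum_{j<\tau}q_j\le2\Lambda$, and $q_\tau\le1\le\Lambda$. \done

\medskip
The next lemma says that close processes make close predictions, however long they run. Its proof is the usual recursion for the Hellinger affinity.

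\begin{lemma}\label{lem:predict}
Let $P,P'$ be $(1/10,\delta')$-close laws of $Y=((t_j,b_j))_{j\le J}$. Under both, suppose that $t_j$ is uniform on $\{0,\dots,L\}$ given $Y_{<j}$. Given $Y_{<j}$ and $t_j=t$, let the bit $b_j$ have mean $v_{j,t}(Y_{<j})$ under $P$ and $v'_{j,t}(Y_{<j})$ under $P'$. Put
$$Z:=\sum_{j\le J}Z_j,\qquad Z_j:=\frac1{L+1}\sum_{t=0}^L(v_{j,t}-v'_{j,t})^2.$$
Then there is an event $H$ with $P(H)\ge1-2\delta'$ and $\Ex_P[Z\mathbf 1_H]\le2$.
\end{lemma}

{\it Proof.} For $v,v'\in[0,1]$,
$$\sqrt{vv'}+\sqrt{(1-v)(1-v')}\le\sqrt{1-(v-v')^2}\le1-(v-v')^2/2 .$$
So the affinity of the two conditional laws of $(t_j,b_j)$ is at most $e^{-Z_j/2}$. Summing over the coordinates from last to first gives
$$\sum_y\sqrt{P(y)P'(y)}\,e^{Z(y)/2}\le1 .$$
Let $H=\{y:P(y)\le2e^{1/10}P'(y)\}$. Closeness gives $P(H^c)\le P(H^c)/2+\delta'$. On $H$ we have $P\le2\sqrt{PP'}$, and $Z\le e^{Z/2}$ always holds. The claim follows. \done

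\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:basic}}

Monotone convergence to $\Gamma_\infty$ is immediate from the definition.

(a) A walk of length one between distinct concepts has stretch one. The triangle inequality gives $\str(w)\le L$, and $\min\{L,k/L^2\}\le k^{1/3}$. For $L\le\min\{\mathrm{Tdim}(\C),k^{1/3}\}$, a threshold pattern of size $L$ with the counting measure on its points gives a walk of length $L$ and stretch $L\le k/L^2$.

(b) Removing a loop shortens a walk and does not lower its stretch. So only walks with $L<|\C|$ matter. For these, $k/L^2\ge L\ge\str(w)$.

(c) Fix a walk and a measure $\mu$ under which every step has mass at most one. We claim that any $Y\subset c_L\setminus c_0$ with $\mu(Y)>2^d-1$ contains points realizing all branches of a dual Littlestone tree of depth $d$. For $d=0$ this says that $Y$ is nonempty. For $d\ge1$, the mass $\mu(Y\cap c_t)$ moves from $0$ to $\mu(Y)$ in increments of size at most one. So for some $t$, both $Y\cap c_t$ and $Y\setminus c_t$ have mass at least $(\mu(Y)-1)/2>2^{d-1}-1$. Put $c_t$ at the root and use induction.

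Therefore $\mu(c_L\setminus c_0)\le2^{d^*+1}$. Reversing the walk gives the same bound for $c_0\setminus c_L$. \done

\subsection{Proof of Theorem \ref{thm:component}}

Let $S,S'$ be neighbors with $\nu(S),\nu(S')\le3\Lambda/\varepsilon$. For each task, the two error minimizers disagree on at most $6\Lambda/\varepsilon+1\le7\Lambda/\varepsilon$ rows of either data set. If $\rho$ $E$-approximates the counts of $S$ or those of $S'$, the two minimizers are equal or adjacent, for all tasks at once. The outputs are then identical. This condition on $\rho$ fails with probability at most $\delta$ in each run. Lemmas \ref{lem:compose} and \ref{lem:test} give the privacy claim.

Now let $S$ be realizable. With probability at least $1-2\delta$, the test is passed and $\rho$ $E$-approximates $d$. Every edge then satisfies $d(c,c')\le2(\Delta_0+E)\le4\Delta_0$. Each output is joined by a walk in the graph to a concept with no errors. Apply \eqref{eq:stretch} to this walk and the counting measure of the sample. \done

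\subsection{Proof of Theorem \ref{thm:lower}}

Consider a learner with sample size $n$. Put $\omega=10\alpha$ if $\C$ has a neutral point, and $\omega=1$ otherwise. Let
$$m:=\lceil20\varepsilon\omega n\rceil,\qquad\delta':=\frac{\delta}{18\varepsilon}\le\frac1{72}.$$

{\it Step 1: an empirical learner.} Define an algorithm $\mathcal B$ on $m$ rows. It draws $n$ rows independently and runs the learner on them. Each drawn row is a uniformly chosen input row with probability $\omega$, and otherwise is the neutral point with its common label for every task. By Lemma \ref{lem:resample} with $t=\omega/m$, the algorithm $\mathcal B$ is $(1/10,\delta')$-private. On realizable input, with probability at least $9/10$, each of its hypotheses errs on at most $m/10$ input rows.

If $m=1$, two concepts that disagree on the input point would give $9/10\le e^{1/10}/10+\delta'$, which is false. So $m\ge2$, and hence $m\le40\varepsilon\omega n$.

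Fix a walk $w=(c_0,\dots,c_L)$ and $0<g<\str(w)$. It now suffices to prove
\begin{equation}\label{eq:goal}
m\ge\frac1{1300}\min\Big\{g,\frac{k}{L^2},\frac{\varepsilon}{\delta}\Big\}.
\end{equation}
We may assume $k\ge16L^2$. Write $F_t=c_{t-1}\sd c_t$. Take a measure that violates \eqref{eq:stretch} with $s=g$, restrict it to $c_0\sd c_L$, and normalize it. This gives a probability measure $\mu$ on $c_0\sd c_L$ with $\mu(F_t)\le1/g$ for every $t$.

\medskip
{\it Step 2: the experiment.} Let $N=\lfloor k/(L+1)\rfloor\ge4(L+1)$. Create $N$ slots at each position $t\in\{0,\dots,L\}$, and assign the slots to distinct tasks uniformly at random. A task assigned a slot at position $t$ has target $c_t$. The remaining tasks have target $c_0$.

Given $T=(x_1,\dots,x_m)$, label it by these targets and run $\mathcal B$. For each slot, with hypothesis $h$, draw a fresh $z\sim\mu$ and store the bit $\mathbf 1\{h(z)\ne c_0(z)\}$ in the slot.

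Now read $J=\lfloor N(L+1)/2\rfloor$ bits. In round $j$, draw $t_j$ uniformly from $\{0,\dots,L\}$, independently of everything else. Let $b_j$ be the bit in the first unread slot at position $t_j$, or $0$ if there is none. Let $P_T$ be the law of $Y=((t_j,b_j))_{j\le J}$. If $T$ and $T'$ differ in one point, then $P_T$ and $P_{T'}$ are $(1/10,\delta')$-close.

Let $v_{j,t}(T,y)$ be the $P_T$-probability of $b_j=1$ given $Y_{<j}=y_{<j}$ and $t_j=t$. Set it to zero for histories of probability zero. Call round $j$ {\it open} if every position has an unread slot when the round begins. For $1\le t\le L$, put
$$u_{j,t}(T,y):=\big(v_{j,t}(T,y)-v_{j,t-1}(T,y)\big)\,\mathbf 1\{\text{round } j\text{ is open}\}.$$
For such arrays we use the Euclidean norm and the seminorms
$$\|u\|^2:=\frac1{L+1}\sum_{j,t}u_{j,t}^2,\qquad\|u\|_x^2:=\frac1{L+1}\sum_j\sum_{t:\,x\in F_t}u_{j,t}^2\quad(x\in\X).$$
Let $\kappa=J/(L(L+1))$. Since $J\ge(k-L-1)/2\ge7k/16$, we have $\kappa\ge k/(5L^2)$. Let $W(T,y)$ be the projection of $u(T,y)$ onto the ball of radius $\sqrt\kappa$ about the origin. Finally, let
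$$\mathcal E:=\Ex\|W(T,Y)\|^2,\qquad T\sim\mu^m,\quad Y\sim P_T .$$

\medskip
{\it Step 3: accuracy makes $\mathcal E$ large.} Consider a slot with target $c$ and hypothesis $h$. The average over $i$ of $\Pr\{h(x_i)\ne c(x_i)\}$ is at most $1/5$. Replacing $x_i$ in the input by an independent copy makes $x_i$ a fresh point. By privacy, $h$ therefore errs on a fresh point with probability at most $e^{1/10}/5+\delta'\le1/4$. So each bit at position $0$ has mean at most $1/4$, and each bit at position $L$ has mean at least $3/4$.

The number of times a given position is drawn has mean and variance at most $N/2$. By Chebyshev's inequality and a union bound, each round is open with probability at least $1-2(L+1)/N\ge1/2$. Whether round $j$ is open, and which slots are next, depends only on $t_1,\dots,t_{j-1}$. These are independent of the stored bits. The sum over $t$ telescopes, so
$$\Ex\sum_{t=1}^Lu_{j,t}(T,Y)\ge\frac12\Big(\frac34-\frac14\Big)=\frac14 .$$
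Put $\bar u=J^{-1}\sum_{j,t}u_{j,t}\in[-1,1]$. By Cauchy--Schwarz, $\|u\|^2\ge\kappa\bar u^2$. Hence $\|W\|^2=\min\{\|u\|^2,\kappa\}\ge\kappa\bar u^2$, and
\begin{equation}\label{eq:large}
\mathcal E\ge\kappa(\Ex\bar u)^2\ge\kappa/16 .
\end{equation}

\medskip
{\it Step 4: privacy makes $\mathcal E$ small.} Suppose that no point of $T$ lies in $F_t$. Then slots at positions $t-1$ and $t$ give the same labels to $T$. Exchanging the tasks assigned to two such slots changes neither the input of $\mathcal B$ nor the law of the assignment. So the joint law of the stored bits is invariant under exchanging these two slots. Applied to the next unread slots in an open round, this gives $u_{j,t}(T,y)=0$. Since $W$ is a multiple of $u$,
$$\|W(T,y)\|^2\le\sum_{i=1}^m\|W(T,y)\|_{x_i}^2 .$$
Let $T^i$ be $T$ with $x_i$ replaced by an independent draw from $\mu$. With $Y\sim P_T$, it follows that
\begin{equation}\label{eq:split}
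\mathcal E\le2\sum_{i=1}^m\Ex\|W(T^i,Y)\|_{x_i}^2+2\sum_{i=1}^m\Ex\|W(T,Y)-W(T^i,Y)\|^2 .
\end{equation}

For the first sum, fix $T$ and $T^i$. The function $y\mapsto\|W(T^i,y)\|_{x_i}^2$ takes values in $[0,\kappa]$. So we may replace $Y$ by $Y'\sim P_{T^i}$ at the cost of a factor $e^{1/10}$ and an additive term $\delta'\kappa$. The point $x_i$ is independent of $(T^i,Y')$ and lies in each $F_t$ with probability at most $1/g$. Also, $(T^i,Y')$ has the same law as $(T,Y)$. Thus each term is at most $e^{1/10}\mathcal E/g+\delta'\kappa$.

For the second sum, apply Lemma \ref{lem:predict} to $P_T$ and $P_{T^i}$. Projection onto a ball does not increase distances, so
$$\|W(T,y)-W(T^i,y)\|^2\le\min\{4Z(y),4\kappa\}.$$
Thus each term is at most $8+8\delta'\kappa$.

Substituting into \eqref{eq:split} gives $\mathcal E\le m(3\mathcal E/g+16+18\delta'\kappa)$. Divide by $\mathcal E$ and use \eqref{eq:large}:
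$$1\le m\Big(\frac3g+\frac{256}{\kappa}+288\delta'\Big)\le m\Big(\frac3g+\frac{1280L^2}{k}+\frac{16\delta}{\varepsilon}\Big).$$
This proves \eqref{eq:goal}. \done

\subsection{Proof of Theorem \ref{thm:upper}}

We obtain $(O(\varepsilon),O(\delta))$-privacy and failure probability $O(\delta)$, with absolute constants. The theorem follows on running the learner with $\varepsilon/K$ and $\min\{\beta,\delta\}/K$ for a large constant $K$.

It suffices to make at most $\alpha n/2$ errors on the sample for each task. Indeed, by the Chernoff bound, the probability that some pair of concepts at distance more than $\alpha$ disagrees on at most $\alpha n/2$ sample points is at most $|\C|^2e^{-\alpha n/8}$. This is at most $\delta$ at the stated sample size.

If $k\ge|\C|^3$, the result follows from Lemma \ref{lem:basic}(b), Theorem \ref{thm:component} and Fact \ref{fact:prem}. So let $k<|\C|^3$, and use the audit learner. Put $\xi=|\C|e^{-\ell}$. The choice of parameters gives
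\begin{equation}\label{eq:parameters}
\eta\le\frac12,\qquad M\ge\frac{3\Lambda}{\varepsilon},\qquad\lambda^2\le4\ell^2p,\qquad\ell\xi\le\frac{\varepsilon\delta}{k},\qquad6r\xi\le1 .
\end{equation}
Moreover, if some concept makes at most $M$ errors for task $j$ on $A_j$, then
\begin{equation}\label{eq:tail}
\pi_j\{c:\ c\text{ makes more than }2M\text{ errors for task } j\text{ on }A_j\}\le|\C|e^{-\eta M}=\xi .
\end{equation}

{\it Step 1: the two runs to compare.} By Lemma \ref{lem:test}, we may omit the initial test and assume $\nu(S)\le M$. Fix a row $i$ of $S$. We compare the ordinary run with a {\it blank run}, in which $i$ is left out of $A_1$ and its record in the second stage is $(x^\circ,0)$ for a fixed $x^\circ\in\X$. Two data sets that differ only in row $i$ have the same blank run. So it suffices to show that the ordinary and blank runs are $(O(\varepsilon),O(\delta))$-close. We do this for the whole transcript $(f,\rho,h)$.

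Given $f=(f_1,\dots,f_k)$, the sets $A_j\setminus\{i\}$ are the same in both runs. Let $\pi_j^\circ$ be the distribution used in the blank run, and put
$$a_j:=\pi_j^\circ\{c:c(x_i)\ne y_{ij}\}.$$
Let $\tau$ be the first audited $j$ with $f_j(x_i)\ne y_{ij}$, or $k$ if there is none. These are functions of $f$, so they are defined in both runs. For $j>\tau$ we have $\pi_j=\pi_j^\circ$. For $j\le\tau$,
\begin{equation}\label{eq:ratio}
\frac{\pi_j(c)}{\pi_j^\circ(c)}=\frac{e^{-\eta\mathbf 1\{c(x_i)\ne y_{ij}\}}}{1-a_j+a_je^{-\eta}},
\end{equation}
and the denominator lies in $[e^{-\eta a_j},1]$ by convexity. Hence $\pi_j\{c:c(x_i)\ne y_{ij}\}\in[e^{-\eta}a_j,a_j]$ and $\|\pi_j-\pi_j^\circ\|_1\le2\eta a_j$.

\medskip
{\it Step 2: privacy of the audits.} Apply Lemma \ref{lem:alarm} with $q_j=pa_j$. Apply it again, after conditioning on which tasks are audited, with $q_j=a_j\mathbf 1\{j\text{ is audited}\}$. In each run, with probability at least $1-2\delta$,
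\begin{equation}\label{eq:good}
p\sum_{j\le\tau}a_j\le3\Lambda\qquad\text{and}\qquad\sum_{j\le\tau,\ f_j\ne\bot}a_j\le3\Lambda .
\end{equation}
The likelihood ratio of $f$ is the product of \eqref{eq:ratio}, at $c=f_j$, over the audited $j\le\tau$. At most one numerator differs from one. Under \eqref{eq:good}, the ratio therefore lies in $[e^{-\eta},e^{3\eta\Lambda}]$. So the two laws of $f$ are $(2\varepsilon,2\delta)$-close.

\medskip
{\it Step 3: privacy of the distances.} Given $f$, the two lists of records differ in one entry. So the two laws of $\rho$ are $(\varepsilon,\delta)$-close. Let $d_j$ denote the counts of the ordinary run, which are at least those of the blank run. In each run, with probability at least $1-\delta$,
\begin{equation}\label{eq:rho}
\rho_j(c,c')\le2d_j(c,c')+E\qquad\text{for all } j,c,c'.
\end{equation}

\medskip
{\it Step 4: privacy of the answers.} Fix $f$ and $\rho$ satisfying \eqref{eq:good} and \eqref{eq:rho}. The metrics $D_j$ are then the same in both runs, and so are the laws of $h_j$ for $j>\tau$.

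Let $j\le\tau$. Call a concept {\it plausible} if it makes at most $2M$ errors for task $j$ on $A_j\setminus\{i\}$, and fix a plausible $\bar c$. Every plausible $c$ has $d_j(c,\bar c)\le4M+1\le5M$, so $D_j(c,\bar c)\le1$ by \eqref{eq:rho}. By \eqref{eq:tail}, the other concepts have mass at most $\xi$ under both $\pi_j$ and $\pi_j^\circ$. Writing $\phi_j^\circ$ for the score in the blank run, we get for every $h$
\begin{align*}
|\phi_j(h)-\phi_j^\circ(h)|&=\Big|\sum_c\big(\pi_j(c)-\pi_j^\circ(c)\big)\big(D_j(c,h)-D_j(\bar c,h)\big)\Big|\\
&\le\sum_c|\pi_j(c)-\pi_j^\circ(c)|\,D_j(c,\bar c)\le2\eta a_j+12r\xi .
\end{align*}
So the two laws of $h_j$ are $(\varepsilon_j,0)$-close with $\varepsilon_j=4\lambda\eta a_j+24\ell\xi$. By \eqref{eq:parameters}, \eqref{eq:good} and $a_j^2\le a_j$,
$$\sum_{j\le\tau}\varepsilon_j^2\le128\,\ell^2\eta^2\,p\sum_{j\le\tau}a_j+1152\,\varepsilon^2\delta^2=O(\varepsilon^2/\Lambda).$$
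By Lemma \ref{lem:product}, the two laws of $(h_1,\dots,h_k)$ are $(O(\varepsilon),\delta)$-close. Two applications of Lemma \ref{lem:compose} now give the privacy claim.

\medskip
{\it Step 5: accuracy.} Let $S$ be labeled by $c_1^*,\dots,c_k^*$. The number of audits is binomial with mean $\Gamma$, so it exceeds $2\Gamma+\Lambda$ with probability at most $e^{(e-1)\Gamma-2\Gamma-\Lambda}\le\delta$. By \eqref{eq:tail}, a given round removes more than $2M$ rows with probability at most $\xi$. Also, $\phi_j(h_j)>\phi_j(c_j^*)+r$ has probability at most $|\C|e^{-\lambda r}=\xi$. Since $k\xi\le\delta$, the following all hold with probability $1-O(\delta)$:
\begin{itemize}
\item the initial test is passed, and at most $6\Gamma\Lambda M$ rows are removed;
\item the estimates $\rho_j$ $E$-approximate the counts $d_j$;
\item $\phi_j(h_j)\le\phi_j(c_j^*)+r$ for every $j$.
\end{itemize}
Every concept with at most $2M$ errors on $A_j$ is then equal or adjacent to $c_j^*$ in $G_j$. So $\phi_j(c_j^*)\le1+6r\xi\le2$. Averaging the triangle inequality over $\pi_j$ gives
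$$D_j(c_j^*,h_j)\le\phi_j(c_j^*)+\phi_j(h_j)\le r+4\le5r .$$
This is below the truncation level $6r$, so $G_j$ contains a walk of length at most $5r$ from $c_j^*$ to $h_j$. Each of its edges satisfies $d_j\le2(\Delta+E)\le4\Delta$.

Every walk of length $L\le r$ has stretch at most $\Gamma$. This is clear for $L=1$. For $L>1$ we have $k/L^2>\Gamma$, and the claim follows from the definition of $\Gamma$. Cutting our walk into at most five such pieces gives $d_j(c_j^*,h_j)\le20\Gamma\Delta$. Counting the removed rows as errors, $h_j$ makes at most
$$20\Gamma\Delta+6\Gamma\Lambda M=O\big(\Gamma(\ell^2\Lambda^2/\varepsilon+E)\big)$$
errors on $S$.

Finally, $k<|\C|^3$ gives $\ell=O(\log(|\C|/(\varepsilon\delta)))$. Fact \ref{fact:prem} is applied with $|\mathcal U|\le|\X||\C|^3$ and $|\mathcal F|\le|\C|^5$, and $E$ is polylogarithmic in $n$. So the number of errors is at most $\alpha n/2$ at the stated sample size. \done

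\subsection{Proof of Theorem \ref{thm:dichotomy}}

(a) Fact \ref{fact:dims} and Lemma \ref{lem:basic}(c) give $\Gamma_\infty<\infty$. The class $\{c\sd c':c,c'\in\C\}$ has finite Littlestone dimension \cite{abms}. Apply Fact \ref{fact:ggkm} to it with $\gamma=\alpha/(64\Gamma_\infty)$, clipping the estimates to $[0,1]$.

Split $n=bn_0$ rows into $b\ge\Lambda/\gamma$ groups of size $n_0$. Run the algorithm on each group and add the estimated counts. This is $(\varepsilon,\delta)$-private, because the groups are disjoint. With probability at least $1-\delta$, at most $2\gamma b+\Lambda\le3\gamma b$ groups fail. In that case every count is estimated to within $E=4\gamma n$.

By Theorem \ref{thm:component}, each hypothesis of the component learner makes at most $\alpha n/4+56\Gamma_\infty\Lambda/\varepsilon$ errors. This is at most $\alpha n/2$ for a suitable $b=O(\Lambda)$. The sets $c\sd c'$ form a VC class, so a larger constant in $b=O(\Lambda)$ also makes their empirical masses uniformly accurate to within $\alpha/2$, with probability at least $1-\delta$. None of these choices involves $k$. Rescaling $\varepsilon$ and $\delta$ by constants finishes the proof.

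(b) By Fact \ref{fact:dims} and Lemma \ref{lem:basic}(a), $\Gamma_k(\C)\to\infty$. Theorem \ref{thm:lower} then gives $n_k(\C)\ge c_*/\delta$ for all large $k$. \done

\subsection{Proof of Theorem \ref{thm:zigzag}}

{\it Size and stretch.} By induction, a walk of $7^q$ single-point steps leads from $\varnothing$ to $\X_q$ and visits all of $\C_q$. To build it, go through the patterns \eqref{eq:patterns} in order and run the walk for $\C_{q-1}$ in the starred block, backwards for the fourth pattern and forwards for the others. Thus $|\C_q|\le7^q+1$. The counting measure shows that this walk has stretch at least $5^q$, and $\Gamma_\infty\le|\X_q|=5^q$.

\medskip
{\it Threshold dimension.} The restriction of $\C_q$ to a block is $\C_{q-1}$. By induction, a threshold pattern has at most $4^{q-1}$ points in each block. Suppose that it meets all five blocks, and keep one point from each. The restrictions of $\C_q$ to these points are among
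$$00000,\ 10000,\ 11000,\ 11100,\ 01100,\ 01110,\ 01111,\ 11111 .$$
A threshold pattern on five points requires a set of size one contained in a set of size four, and this list has no such pair. So at most four blocks are met, and $\mathrm{Tdim}(\C_q)\le4^q$.

\medskip
{\it Short walks.} Fix a measure $\mu$. Call the copies of $\X_h$ inside $\X_q$ {\it cells of height $h$}. A {\it crossing} of a cell $B$ is a walk from $\varnothing$ to $B$, in the restriction of $\C_q$ to $B$, whose steps have mass at most one. Let $I(B)$ be the least number of nonconstant terms in a crossing, or $\infty$ if there is no crossing. A crossing can be shortened until only its ends are constant, so $\mu(B)\le I(B)+1$.

With $\psi=13/3$, we claim that every cell of height $h$ satisfies
\begin{equation}\label{eq:cross}
\mu(B)\le\theta I(B)+3\psi^h/\theta\qquad\text{for all }0<\theta\le3 .
\end{equation}
For $\theta\ge1$ this follows from $\mu(B)\le I(B)+1$. So does the case $h=0$, where $I(B)\in\{0,\infty\}$. Let $\theta<1$, $h\ge1$ and $I(B)<\infty$. Take an optimal crossing, and let $B_1,\dots,B_5$ be the blocks of $B$.

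Suppose first that some block has mass at most one. The crossing restricts to a crossing of each block, and each concept is nonconstant on at most one block. So $I(B)\ge\sum_aI(B_a)$. Induction on the other four blocks gives $\mu(B)\le1+\theta I(B)+12\psi^{h-1}/\theta$, which implies \eqref{eq:cross}.

Suppose now that all blocks have mass greater than one. Any two nonconsecutive patterns in \eqref{eq:patterns} prescribe opposite constants on some block, so the crossing cannot step between them. Fix a pattern. Replace the terms that do not match it by its first concept if they match an earlier pattern, and by its last concept if they match a later one. Then restrict to its starred block. On that block, the preceding and following patterns already agree with these first and last concepts, respectively. So the result is a crossing of the block, reversed in the case of the fourth pattern.

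The nonconstant terms of these seven crossings come from distinct terms of the original one, and $B_1$ is starred three times. Hence
$$I(B)\ge3I(B_1)+I(B_2)+\dots+I(B_5).$$
Apply induction with $3\theta$ on $B_1$ and with $\theta$ on the other blocks. This gives $\mu(B)\le\theta I(B)+13\psi^{h-1}/\theta$, which is \eqref{eq:cross}.

Now take any walk $w$ of length $L$ whose steps have mass at most one. Each concept is nonconstant on at most one cell of each height. So $c_0\sd c_L$ is a union of at most $10q$ cells on which $c_0$ and $c_L$ are opposite constants. The walk or its reverse crosses each such cell $B$, so $I(B)\le L$. Since $\mu$ was arbitrary, \eqref{eq:cross} gives
$$\str(w)\le10q\,(\theta L+3\psi^q/\theta).$$
If $L\le5.2^q$, the choice $\theta=0.92^q$ gives $\str(w)\le40q\cdot4.8^q$. If $L>5.2^q$, then $125^q/L^2\le4.8^q$. Together these bound $\Gamma_{125^q}(\C_q)$. \done

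\end{document}
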